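\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the error bound for some non monotone
semi-Lagrangian schemes in stochastic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Warin's bound $C(h^{1/4}+\Delta x/h+\tilde K_h)$ for
semi-Lagrangian approximations of possibly degenerate Bellman equations. The data
are bounded, Lipschitz in space and $\frac12$-H\"older in time. The reconstruction
may be nonlinear, with nonnegative local weights whose sum is within $\tilde K_h h$
of one. An explicit sup-convolution replaces the problems with shaken coefficients,
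and a Poisson average replaces the mollification in time. The proof uses no earlier
error bound, no continuous dependence estimate and no regularity estimate for a
discrete solution. For reconstructions that do not interpolate, the scheme is taken
in the form analysed in Warin's proof; an example shows that this matters.
\end{abstract}

\section{Introduction}
\label{intro}
Consider the Hamilton-Jacobi-Bellman equation
\begin{equation}
\label{hjb}
\begin{aligned}
\frac{\partial v}{\partial t}-\inf_{a\in A}\Big(\frac12\operatorname{tr}(\sigma_a\sigma_a^TD^2v)
+b_a\cdot Dv+c_av+f_a\Big)&=0 &&\text{in } Q=(0,T]\times\R^d,\\
v(0,\cdot)&=g &&\text{in }\R^d .
\end{aligned}
\end{equation}
The control $a$ ranges over a complete metric space $A$, and
$\sigma_a,b_a,c_a,f_a$ are functions of $(t,x)$ with values in $\R^{d\times q}$,
$\R^d$, $\R$ and $\R$. Up to time reversal, \eqref{hjb} describes the minimal cost of
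a controlled diffusion with drift $b_a$ and volatility $\sigma_a$.

Warin \cite{W} combines the time discretization of Camilli and Falcone \cite{CF},
of step $h$, with a reconstruction on meshes of size $\Delta x$, for instance a
truncated interpolation of high degree. Although the scheme need not be monotone,
his main theorem bounds its error by $C(h^{1/4}+\Delta x/h+\tilde K_h)$, where
$\tilde K_hh$ is the relative overshoot allowed in the reconstruction. The hard part
is the term $h^{1/4}$, which he takes from \cite{DJ}. Two routes to this term are
known to us.
\begin{itemize}
\item The analytic route is that of Debrabant and Jakobsen \cite{DJ}, after Krylov
\cite{K00} and Barles and Jakobsen \cite{BJ02}. One shakes the coefficients, that is,
one adds small shifts of their arguments to the controls, both in the equation and
in the time discrete scheme. One proves that the new problems have regular solutions
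close to the original ones, and one mollifies these solutions in space and time.
\item The probabilistic route is that of Jakobsen, Picarelli and Reisinger
\cite[Sections 2 and 3.2]{JPR}, after Krylov \cite{K99}. It relies on the dynamic
programming principle, the regularity and the stability of shaken value functions.
Picarelli and Reisinger \cite{PR} build on it to treat fully discrete schemes, and
Javeed and Milz \cite{JM} have recently adapted their shaking argument to sampled
recursions.
\end{itemize}
On both routes the space discretization is estimated afterwards, by means of a
Lipschitz bound for the time discrete solution.

This note proves the whole estimate directly. We keep the general plan of these
works, in which each side of the error comes from a smooth approximate subsolution.
Two devices remove the auxiliary problems. First, a sup-convolution with the penalty
$\sqrt{\eps^2+|x-y|^2}$, multiplied by a weight that grows in time, is Lipschitz by
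construction, and one second moment computation shows that it tolerates shifted
coefficients. This computation applies to the exact and to the numerical solution,
and it also absorbs the space discretization. Second, averaging the time index
against a Poisson law turns a difference inequality into a differential inequality,
so that no time regularity of the scheme is needed.

The devices themselves are classical. For sup-convolutions see Lasry and Lions
\cite{LL}, and for their combination with mollification see Ishii \cite{I}.
Penalties with a growing weight are usual in continuous dependence estimates, such as
those of \cite{JK}. The Poisson average comes from Chernoff's $\sqrt n$ lemma
\cite{C}. Our contribution is their use in place of shaking and time mollification.

Section \ref{notation} states the two facts that we quote: the well-posedness of
\eqref{hjb} and the linear Feynman-Kac formula. Section \ref{general} contains the
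theorem and its proof, and Section \ref{approx} recalls some operators to which it
applies. The appendix concerns the form of the scheme when the reconstruction does
not interpolate.

\section{Notation and regularity results}
\label{notation}
We write $|\cdot|$ for the Euclidean norm of vectors and matrices,
$\|\cdot\|_\infty$ for the supremum norm on $\R^d$, and $\|Y\|_2=(\E|Y|^2)^{1/2}$.
For a function $w$ on $\bar Q$, let
\[
|w|_0=\sup_{\bar Q}|w|,\qquad
|w|_1=|w|_0+\sup_{(t,x)\ne(s,y)}\frac{|w(t,x)-w(s,y)|}{|x-y|+|t-s|^{1/2}} .
\]
As in \cite{W}, the data are assumed throughout to satisfy, for some $\hat K\ge1$,
\begin{equation}
\label{coeff}
|g|_1+|\sigma_a|_1+|b_a|_1+|c_a|_1+|f_a|_1\le\hat K\qquad\text{for all }a\in A.
\end{equation}
Unless otherwise stated, $C$ denotes a constant that depends only on $\hat K,T,d,q$
and may change at each occurrence. The following standard result is
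\cite[Proposition 2.1]{DJ}.

\begin{proposition}
\label{wellposed}
Under \eqref{coeff}, equation \eqref{hjb} has a unique bounded viscosity solution
$v$, and $|v|_1\le C$. A bounded continuous subsolution that lies below a bounded
continuous supersolution at time $0$ does so on $\bar Q$.
\end{proposition}

We move the zero order term into the source. Set $F_a=f_a+c_av$, so that
$|F_a|_1\le C$, and
\begin{align*}
L_{a,t}\phi(x)&=\tfrac12\operatorname{tr}\big((\sigma_a\sigma_a^T)(t,x)D^2\phi(x)\big)
+b_a(t,x)\cdot D\phi(x),\\
H_t\phi(x)&=\inf_{a\in A}\{L_{a,t}\phi(x)+F_a(t,x)\}.
\end{align*}
Then $v$ solves $\partial_tv=H_tv$, an equation to which Proposition
\ref{wellposed} also applies.

Fix $a\in A$, $y\in\R^d$ and $0\le t<t+h\le T$. Given a $q$-dimensional Brownian
motion $W$, let
\[
dX_s=b_a(t+h-s,X_s)\,ds+\sigma_a(t+h-s,X_s)\,dW_s,\qquad X_0=y .
\]
Then
\begin{equation}
\label{FK}
v(t+h,y)\le\E\Big[v(t,X_h)+\int_0^hF_a(t+h-s,X_s)\,ds\Big].
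\end{equation}
Indeed, the Feynman-Kac formula \cite[Chapter 7, Section 4]{YZ} identifies the right
side with the value at $(t+h,y)$ of the viscosity solution of the linear equation
$\partial_su=L_{a,s}u+F_a$ with $u(t,\cdot)=v(t,\cdot)$. Since $v$ is a subsolution
of that equation, \eqref{FK} follows by comparison.

Finally, $\R^d$ is divided into closed cubes of side $\Delta x$, called meshes. Each
mesh carries a tensor grid of $(N+1)^d$ nodes.

\section{General discretization}
\label{general}
Let $0<h\le1$. Let $\zeta$ be a random vector in $\R^q$ which is either standard
Gaussian or \emph{discrete}, meaning uniform on the $2q$ points
$\pm\sqrt q\,\mathbf e_i$, where $(\mathbf e_i)$ is the canonical basis. Define
\[
\delta_a(t,x)=hb_a(t,x)+\sqrt h\,\sigma_a(t,x)\zeta,\qquad
S_t\phi(x)=\inf_{a\in A}\big\{\E\phi(x+\delta_a(t,x))+hF_a(t,x)\big\}.
\]
The discrete law gives the step of Camilli and Falcone. The operator $S_t$ is
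monotone and commutes with the addition of constants.

Let $h^{1/4}\le\eps\le1$. We call a bounded function $\phi\in C^4(\R^d)$
\emph{$\eps$-smooth} if $\|D^j\phi\|_\infty\le C\eps^{1-j}$ for $1\le j\le4$. Both
laws of $\zeta$ are symmetric with identity covariance. Hence $\delta_a$ has mean
$hb_a$, second moments $h\sigma_a\sigma_a^T+O(h^2)$, and third and fourth moments
$O(h^2)$. For either law and $\eps$-smooth $\phi$, Taylor's formula gives
\begin{equation}
\label{taylor}
\|S_t\phi-\phi-hH_t\phi\|_\infty\le Ch^2\eps^{-3}\le Ch\eps .
\end{equation}

The next proposition smooths a sequence that satisfies a one step inequality. It
requires no continuity of that sequence. We fix $t_0\in[0,h)$ and write
$t_n=t_0+nh$.

\begin{proposition}
\label{smoothing}
Let $h^{1/4}\le\eps\le1$, $t_m\le T$ and $\kappa\ge0$, and fix one of the two laws
of $\zeta$. Let $u_0,\dots,u_m$ be bounded Borel functions on $\R^d$ with
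$u_0\le g+\kappa\eps$. Suppose that for every $n<m$, $a\in A$ and $y\in\R^d$ there
are random vectors $B$ and $M$, defined jointly with $\zeta$, such that
\begin{gather}
u_{n+1}(y)\le\E u_n(y+hB+\sqrt hM)+hF_a(t_n,y)+\kappa h\eps,\label{step}\\
\E M=0,\qquad\|B-b_a(t_n,y)\|_2+\|M-\sigma_a(t_n,y)\zeta\|_2\le\kappa\eps.\label{close}
\end{gather}
Then there are $\eps$-smooth functions $\psi_0,\dots,\psi_m$ such that
$\psi_0\le g+C\eps$, $u_m\le\psi_m+C\eps$ and
\begin{equation}
\label{sub}
\psi_{n+1}\le\psi_n+hH_t\psi_n+Ch\Big(\eps+\frac{|t-t_n|}{\eps}\Big)
\qquad\text{for all } n<m,\ t\in[0,T].
\end{equation}
Here the constants also depend on $\kappa$.
\end{proposition}

\begin{proof}
Let $p(x)=\sqrt{\eps^2+|x|^2}$ and $k_n=\hat K(1+\lambda h)^n$, with $\lambda>0$
chosen below. Set
\[
w_n(x)=\sup_{y\in\R^d}\{u_n(y)-k_np(y-x)\}.
\]
The function $w_n$ is bounded and $k_n$-Lipschitz. Taking $y=x$ gives
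$w_n\ge u_n-k_n\eps$, and $w_0\le g+\kappa\eps$ because $g$ is $k_0$-Lipschitz.

Fix $n<m$, $a\in A$, $t\in[0,T]$ and $x,y,z\in\R^d$. We move $y$ as in \eqref{step},
and we move $x$ with the coefficients frozen at $(t,z)$:
\[
Y=y+hB+\sqrt hM,\qquad X=x+\delta_a(t,z).
\]
Then $Y-X=y-x+h\beta+\sqrt h\mu$, where $\beta=B-b_a(t,z)$ and
$\mu=M-\sigma_a(t,z)\zeta$. Put $P=p(y-x)$ and $r=(|x-z|^2+|t-t_n|)^{1/2}$. As $P$
dominates both $\eps$ and $|y-x|$, \eqref{close} and the regularity of the
coefficients give
\[
\|\beta\|_2+\|\mu\|_2+|F_a(t_n,y)-F_a(t,z)|\le C(P+r).
\]
Since $\E\mu=0$,
\[
\E\,p(Y-X)^2=P^2+2h(y-x)\cdot\E\beta+\|h\beta+\sqrt h\mu\|_2^2\le P^2+Ch(P^2+r^2).
\]
By Jensen's inequality and $\sqrt{P^2+s}\le P+s/P$, we get
$\E\,p(Y-X)\le P+Ch(P+r^2/\eps)$. Now insert $u_n(Y)\le w_n(X)+k_np(Y-X)$ in
\eqref{step}. Using $r\le P+r^2/\eps$ and $k_n\ge1$, we obtain
\[
u_{n+1}(y)\le\E w_n(X)+hF_a(t,z)+k_nP+C_1k_nh\,(P+r^2/\eps),
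\]
where $C_1$ does not depend on $\lambda$. Choose $\lambda=C_1$. Then
$k_n\le\hat Ke^{\lambda T}\le C$ for $n\le m$, and the terms in $P$ add up to
$k_{n+1}P$. Move them to the left and take the supremum over $y$:
\begin{equation}
\label{shifted}
w_{n+1}(x)\le\E w_n(x+\delta_a(t,z))+hF_a(t,z)+Ch\,\frac{|x-z|^2+|t-t_n|}{\eps}.
\end{equation}

Let $\psi_n(z)=\E w_n(z+\eps Z)$, where $Z$ is standard Gaussian in $\R^d$ and
independent of $\zeta$. Since $w_n$ is $C$-Lipschitz, $\psi_n$ is $\eps$-smooth and
$\|\psi_n-w_n\|_\infty\le C\eps$. This gives the bounds on $\psi_0$ and $\psi_m$. In
\eqref{shifted}, put $x=z+\eps Z$, average over $Z$ and take the infimum over $a$.
The result is $\psi_{n+1}\le S_t\psi_n+Ch(\eps+|t-t_n|/\eps)$, and \eqref{taylor}
gives \eqref{sub}.
\end{proof}

We turn to the fully discrete scheme. Let $\rho=(h,\Delta x)$, and let $T_\rho$ be an
operator that maps bounded functions on the nodes to Borel functions on $\R^d$. With
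the discrete law of $\zeta$, the values $v_\rho(t,y)$ at the nodes $y$ and their
reconstruction $\tilde v_\rho(t,\cdot)=T_\rho v_\rho(t,\cdot)$ are defined by
\begin{equation}
\label{scheme}
v_\rho(t+h,y)=\inf_{a\in A}\Big\{\E\tilde v_\rho(t,y+\delta_a(t,y))
+hc_a(t,y)\tilde v_\rho(t,y)+hf_a(t,y)\Big\}.
\end{equation}
The recursion starts from $v_\rho(0,y)=g(y)$, and $v_\rho(\cdot,y)$ is affine on
$[0,h]$. The hypothesis on $T_\rho$ is that of \cite{W}, except that we do not ask
for continuous reconstructions.

\begin{assumption}
\label{weights}
There are numbers $\tilde K_h\ge0$, tending to $0$ with $h$, with the following
property. For every bounded function $U$ on the nodes and every $x\in\R^d$,
\[
T_\rho U(x)=\sum_y\omega_yU(y),\qquad\omega_y\ge0,\qquad
\Big|\sum_y\omega_y-1\Big|\le\tilde K_hh,
\]
where $y$ runs over the nodes of a mesh containing $x$. The weights may depend on
$U$, $x$ and $\rho$.
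\end{assumption}

\begin{remark}
\label{form}
Recursion \eqref{scheme} is the one analysed in the proof of \cite[Theorem 1]{W},
where it is written with the operator $\hat L_{a,h}$. The display that introduces
the scheme in \cite{W} has the additional term $v_\rho(t,y)-\tilde v_\rho(t,y)$ on
the right. This term vanishes when $T_\rho$ interpolates. For general $T_\rho$ it has
to be left out, since the appendix shows that the scheme may diverge if it is kept.
\end{remark}

\begin{theorem}[{\cite[Theorem 1]{W}}]
\label{main}
Suppose that \eqref{coeff} and Assumption \ref{weights} hold, and that $h\le1$ and
$\tilde K_h\le1$. Then the solution of \eqref{scheme} satisfies
\[
|\tilde v_\rho-v|_0\le C\Big(h^{1/4}+\frac{\Delta x}{h}+\tilde K_h\Big),
\]
where $C$ depends only on $\hat K,T,d,q$, and in particular not on $N$.
Consequently $\tilde v_\rho\to v$ uniformly when $h\to0$ and $\Delta x/h\to0$.
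\end{theorem}

\begin{proof}
Set $\eps=h^{1/4}+\Delta x/h+\tilde K_h$. The operator $T_\rho$ multiplies the
supremum norm by at most $1+h$, and
$|v_\rho(t+h,y)|\le(1+\hat Kh)\|\tilde v_\rho(t,\cdot)\|_\infty+\hat Kh$. Thus
$v_\rho$ and $\tilde v_\rho$ are bounded by $C$, and we may assume $\eps\le1$.

\smallskip\noindent\emph{Step 1: one step of the scheme.}
Given $(t,x)$, let $y^-$ and $y^+$ minimize and maximize $v_\rho(t,\cdot)$ among the
nodes used at $x$ in Assumption \ref{weights}. Then
\begin{equation}
\label{nodes}
|y^\pm-x|\le\sqrt d\,h\eps,\qquad
v_\rho(t,y^-)-Ch\eps\le\tilde v_\rho(t,x)\le v_\rho(t,y^+)+Ch\eps .
\end{equation}
Since $g$ is Lipschitz, \eqref{nodes} and \eqref{scheme} show in turn that
$\tilde v_\rho(0,\cdot)$, $v_\rho(h,\cdot)$ and $\tilde v_\rho(t_0,\cdot)$ are within
$C\sqrt h\le C\eps$ of $g$. So is $v(t_0,\cdot)$, because $|v|_1\le C$.

Fix $m$ with $t_m\le T$, and for $n\le m$ put
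\[
V_n=\tilde v_\rho(t_n,\cdot),\qquad e_n=\|V_n-v(t_n,\cdot)\|_\infty,\qquad
\Lambda_n=\hat Kh\sum_{j<n}e_j .
\]
From now on $S_t$ refers to the discrete law. At time $t_n$ we have
$|c_aV_n+f_a-F_a|\le\hat Ke_n$. So \eqref{scheme}, with \eqref{nodes} at
$(t_{n+1},x)$, gives
\begin{equation}
\label{twosided}
S_{t_n}V_n(y^-)-\hat Khe_n-Ch\eps\le V_{n+1}(x)\le S_{t_n}V_n(y^+)+\hat Khe_n+Ch\eps .
\end{equation}

\smallskip\noindent\emph{Step 2: smoothing the exact solution.}
Take $u_n=v(t_n,\cdot)$. In \eqref{FK} with $t=t_n$, write $X_h=y+hB+\sqrt hM$, where
$hB$ is the drift integral and $\sqrt hM$ the stochastic integral, and let
$\zeta=W_h/\sqrt h$. For $s\le h$ we have $\|X_s-y\|_2\le C\sqrt h$. Hence the values
of $b_a,\sigma_a,F_a$ at $(t_{n+1}-s,X_s)$ and at $(t_n,y)$ differ by at most $C\eps$
in $L^2$. With It\^o's isometry, this gives \eqref{step} and \eqref{close} for the
Gaussian law and $\kappa=C$.

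Let $\psi_n$ be given by Proposition \ref{smoothing}, and set
$\gamma_n=\sup(\psi_n-V_n)$, so that $\gamma_0\le C\eps$. We use the left side of
\eqref{twosided}, then \eqref{taylor} and \eqref{sub} at $t=t_n$, and then the
Lipschitz bound on $\psi_{n+1}$:
\begin{align*}
V_{n+1}(x)+\gamma_n+\hat Khe_n&\ge S_{t_n}\psi_n(y^-)-Ch\eps\\
&\ge\psi_{n+1}(y^-)-Ch\eps\ \ge\ \psi_{n+1}(x)-Ch\eps .
\end{align*}
Thus $\gamma_{n+1}\le\gamma_n+\hat Khe_n+Ch\eps$. Summing over $n$ gives
\begin{equation}
\label{lower}
v(t_m,\cdot)\le\psi_m+C\eps\le V_m+\Lambda_m+C\eps .
\end{equation}

\smallskip\noindent\emph{Step 3: smoothing the numerical solution.}
Now take $u_n=V_n-\Lambda_n$. By the right side of \eqref{twosided}, conditions
\eqref{step} and \eqref{close} hold at any point $x$, for the discrete law and
$\kappa=C$, with
\[
B=\frac{y^+-x}{h}+b_a(t_n,y^+),\qquad M=\sigma_a(t_n,y^+)\zeta .
\]
Let $\psi_0,\dots,\psi_m$ be the functions that Proposition \ref{smoothing} gives for
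this sequence. By $\eps$-smoothness and \eqref{sub} at $t=t_n$, there is a constant
$C_2\le C$ such that
\[
|H_t\psi_n|\le C_2/\eps\quad(n\le m,\ t\in[0,T]),\qquad
\psi_{n+1}\le\psi_n+C_2h/\eps\quad(n<m).
\]
Extend the sequence by $\psi_n=\psi_m-C_2(t_n-t_m)/\eps$ for $n>m$. By the first
bound, \eqref{sub} now holds for every $n\ge0$. By the second,
\begin{equation}
\label{tent}
\psi_m\le\psi_n+C_2|t_n-t_m|/\eps\qquad\text{for every }n\ge0 .
\end{equation}
For $t\in[0,T]$ define
\[
\pi_n(t)=e^{-t/h}\frac{(t/h)^n}{n!},\qquad\Psi(t,x)=\sum_{n\ge0}\pi_n(t)\psi_n(x).
\]
The $\psi_n$ grow at most linearly in $n$ and are $\eps$-smooth uniformly in $n$. So
$\Psi$ is bounded, of class $C^{1,2}$, and can be differentiated term by term. The
Poisson law $(\pi_n(t))_n$ has mean and variance $t/h$, whence
\begin{equation}
\label{poisson}
\sum_n\pi_n(t)\,|t_n-t|\le t_0+\sqrt{th}\le C\eps^2 .
\end{equation}
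We have $h\pi_n'=\pi_{n-1}-\pi_n$, with $\pi_{-1}=0$. Also $H_t$ is concave, as an
infimum of affine maps. Therefore \eqref{sub} and \eqref{poisson} give
\[
\partial_t\Psi=\sum_n\pi_n(t)\,\frac{\psi_{n+1}-\psi_n}{h}
\le\sum_n\pi_n(t)H_t\psi_n+C\eps\le H_t\Psi+C\eps .
\]
Moreover $\Psi(0,\cdot)=\psi_0\le g+C\eps$. Comparing the classical subsolution
$\Psi-C\eps(1+t)$ with $v$ yields $\Psi\le v+C\eps$. Finally, average \eqref{tent}
with the weights $\pi_n(t_m)$ and use \eqref{poisson} again:
\begin{equation}
\label{upper}
V_m-\Lambda_m\le\psi_m+C\eps\le\Psi(t_m,\cdot)+C\eps\le v(t_m,\cdot)+C\eps .
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.}
By \eqref{lower} and \eqref{upper}, $e_m\le C\eps+\hat Kh\sum_{j<m}e_j$ whenever
$t_m\le T$. The discrete Gronwall lemma gives $e_m\le Ce^{\hat KT}\eps$. The
constants do not depend on $t_0\in[0,h)$, and every $t\in[0,T]$ is of the form
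$t_0+mh$.
\end{proof}

\begin{remark}
The scheme can fail to be monotone for two reasons: the weights depend on the
function being reconstructed, and $c_a$ may be negative. The first is dealt with by
\eqref{nodes} and the second by the sum $\Lambda_n$.
\end{remark}

\begin{remark}
Barles and Jakobsen \cite[Section 5]{BJ07} report that an analysis in the space
variable alone led them to short time expansions of the exact solution, and so to
worse rates. In Step 3 the Poisson average avoids such an expansion. Its cost is
$\sqrt h/\eps$, which at $\eps=h^{1/4}$ equals the accumulated Taylor error
$h/\eps^3$.
\end{remark}

\section{Some approximating operators}
\label{approx}
For completeness we recall from \cite[Section 4]{W} how Assumption \ref{weights} is
checked. Let $I$ be a piecewise polynomial interpolator, such as a Lagrange
interpolator or a cubic spline. On a given mesh, let $\underline U$ and $\overline U$
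be the smallest and largest nodal values of $U$. For $\tilde K_hh\le1$, set
\[
T_\rho U=\max\Big\{\underline U-\tilde K_hh|\underline U|,\
\min\big\{IU,\ \overline U+\tilde K_hh|\overline U|\big\}\Big\},
\]
with a fixed choice of mesh on common faces. Each value of $T_\rho U$ is either a
convex combination of $\underline U$ and $\overline U$, or one of them multiplied by
a factor within $\tilde K_hh$ of $1$. So Assumption \ref{weights} holds as soon as
$\tilde K_h\to0$. The Bernstein approximation on each mesh has nonnegative weights
of sum one, and satisfies the assumption with $\tilde K_h=0$. In all these cases,
under \eqref{coeff}, Theorem \ref{main} gives an error $O(h^{1/4})$ for
\eqref{scheme} when $\tilde K_h\le h^{1/4}$ and $\Delta x\le h^{5/4}$.

\section{Appendix: an operator that does not interpolate}
\label{appendix}
This example justifies Remark \ref{form} and is not used in the proof. Take
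$d=q=T=1$, $\sigma=1$, $b=c=f=0$ and $g(x)=\max(1-|x|,0)$. Put four equally spaced
nodes on each mesh, end points included. Let $T_\rho$ exchange the two interior
values of each mesh and then interpolate piecewise linearly. Its output is
continuous, and Assumption \ref{weights} holds with $\tilde K_h=0$. Let $h=\ell^{-2}$
and $\Delta x=\ell^{-3}$, where $\ell$ is an odd integer tending to infinity. Then
$\Delta x/h\to0$, and $\sqrt h$ is a multiple of $\Delta x$.

With the additional term of Remark \ref{form}, the nodal values $U^n$ at time $nh$
satisfy
\[
U^{n+1}(y)=U^n(y)-T_\rho U^n(y)
+\tfrac12\big(T_\rho U^n(y+1/\ell)+T_\rho U^n(y-1/\ell)\big).
\]
For $j\in\mathbf Z$ let $D^n_j=U^n(j/\ell+2\Delta x/3)-U^n(j/\ell+\Delta x/3)$. The
same difference for $T_\rho U^n$ equals $-D_j^n$, so
\[
D^{n+1}_j=2D^n_j-\tfrac12(D^n_{j+1}+D^n_{j-1}).
\]
The sum $\sum_j(-1)^jD_j^n$ is therefore multiplied by $3$ at each step. Initially
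$D_j^0$ equals $\Delta x/3$ for $-\ell\le j<0$, $-\Delta x/3$ for $0\le j<\ell$, and
$0$ otherwise, so the sum starts at $-2\Delta x/3$. At time $1$, that is for
$n=\ell^2$, it has at most $4\ell^2$ nonzero terms. Hence
$\|T_\rho U^n\|_\infty\ge3^{\ell^2}/(12\ell^5)$, which tends to infinity.

\begin{thebibliography}{99}

\bibitem{BJ02} G. Barles, E. R. Jakobsen, On the convergence rate of approximation
schemes for Hamilton-Jacobi-Bellman equations, M2AN Math. Model. Numer. Anal. 36
(2002), 33--54.

\bibitem{BJ07} G. Barles, E. R. Jakobsen, Error bounds for monotone approximation
schemes for parabolic Hamilton-Jacobi-Bellman equations, Math. Comp. 76 (2007),
1861--1893.

\bibitem{CF} F. Camilli, M. Falcone, An approximation scheme for the optimal control
of diffusion processes, RAIRO Mod\'el. Math. Anal. Num\'er. 29 (1995), 97--122.

\bibitem{C} P. R. Chernoff, Note on product formulas for operator semigroups,
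J. Funct. Anal. 2 (1968), 238--242.

\bibitem{DJ} K. Debrabant, E. R. Jakobsen, Semi-Lagrangian schemes for linear and
fully non-linear diffusion equations, Math. Comp. 82 (2013), 1433--1462.

\bibitem{I} H. Ishii, On the equivalence of two notions of weak solutions, viscosity
solutions and distribution solutions, Funkcial. Ekvac. 38 (1995), 101--120.

\bibitem{JK} E. R. Jakobsen, K. H. Karlsen, Continuous dependence estimates for
viscosity solutions of fully nonlinear degenerate parabolic equations,
J. Differential Equations 183 (2002), 497--525.

\bibitem{JPR} E. R. Jakobsen, A. Picarelli, C. Reisinger, Improved order 1/4
convergence for piecewise constant policy approximation of stochastic control
problems, Electron. Commun. Probab. 24 (2019), no. 59, 1--10.

\bibitem{JM} A. Javeed, J. Milz, Sampling error in time-discretized stochastic
optimal control, arXiv:2611.31632 (2026).

\bibitem{K99} N. V. Krylov, Approximating value functions for controlled degenerate
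diffusion processes by using piece-wise constant policies, Electron. J. Probab. 4
(1999), no. 2, 1--19.

\bibitem{K00} N. V. Krylov, On the rate of convergence of finite-difference
approximations for Bellman's equations with variable coefficients, Probab. Theory
Related Fields 117 (2000), 1--16.

\bibitem{LL} J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces,
Israel J. Math. 55 (1986), 257--266.

\bibitem{PR} A. Picarelli, C. Reisinger, Probabilistic error analysis for some
approximation schemes to optimal control problems, arXiv:1810.04691.

\bibitem{W} X. Warin, Some non monotone schemes for time dependent
Hamilton-Jacobi-Bellman equations in stochastic control, arXiv:1310.6121.

\bibitem{YZ} J. Yong, X. Y. Zhou, Stochastic Controls: Hamiltonian Systems and HJB
Equations, Springer, New York, 1999.

\end{thebibliography}
\end{document}
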